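# MCMC in $I\times J\times K$ contingency tables: how much negativity do basic moves need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact test for no three-way interaction can be run with a Markov chain built from $2\times2\times2$ moves, which is allowed to pass through tables with negative entries. Bunea and Besag proved that a single $-1$ secures irreducibility for $2\times J\times K$ tables, and conjectured the same for all three-way tables with positive two-way margins. For $2\le I\le J\le K$, we show that it is enough to allow negative entries of total size $O(IJ\log I)$, whatever $K$ and the margins may be. For $I\ge3$ and any $\varepsilon>0$, some margins require total size at least $c_\varepsilon I^{1-\varepsilon}J$, so the worst case has order exactly $J$ when $I$ is fixed. We also disprove the conjecture for every $I\ge3$ and all sufficiently large $J$. Even among tables whose margins are all as large as we please, the worst-case requirement grows at least logarithmically in $J$, and it is $(IJ)^{1+o(1)}$ as $I\to\infty$.

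## 1 Introduction

Sparse contingency tables are often assessed by conditional tests, because the usual chi-squared approximations cannot be trusted. Let $x$ be a table of counts $x_{ijk}$, with $I$ layers, $J$ rows and $K$ columns. Under the hypothesis of no three-way interaction, the two-way margins $x_{ij+}$, $x_{i+k}$ and $x_{+jk}$ are sufficient. Conditioning on them gives the reference distribution

$$\pi(x)\ \propto\ 1\Big/\prod_{i,j,k}x_{ijk}!\,,\qquad x\in S, \tag{1.1}$$

where $S$ consists of the non-negative integer tables with the observed margins. A Markov chain that preserves $\pi$ yields a valid $p$-value by the methods of Besag and Clifford [3], but it explores all of $S$ only if it is irreducible. Sets of moves that guarantee this exist (Diaconis and Sturmfels [8]), though they can be arbitrarily complicated already for $I=3$ (De Loera and Onn [7]).

Bunea and Besag [4] keep only the simplest moves and let the chain leave $S$ temporarily. Two cases show what this can achieve.

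**Example 1.** For $I=2$, any two members of $S$ are joined by $2\times2\times2$ moves through tables that are non-negative apart from at most one $-1$. This is Proposition 3 of [4].

**Example 2.** If all margins equal one, then $S$ is a set of Latin squares, and the same conclusion holds (Jacobson and Matthews [11]).

On this evidence, Section 4 of [4] conjectures that one $-1$ suffices whenever all two-way margins are positive. We extend Example 1 to all three-way tables, with an allowance for negative entries that does not depend on the counts or on the largest dimension. The allowance is optimal up to a factor $I^{o(1)}$, and up to a constant for fixed $I\ge3$. We then show that positive margins do not make a bounded allowance possible, even with three layers.

Section 2 describes the relaxed chain and Section 3 states the results. Section 4 compares them with other work and lists what remains open. All propositions are proved in the Appendix.

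## 2 Relaxed chains

**2.1 Basic moves and deficits.** A *line* is a set of cells obtained by fixing two indices, such as $(\cdot,j,k)$. The margins are thus the line sums. A *basic move* is a table

$$(\mathbf e_i-\mathbf e_{i'})\otimes(\mathbf e_j-\mathbf e_{j'})\otimes(\mathbf e_k-\mathbf e_{k'}),\qquad i\ne i',\ j\ne j',\ k\ne k',$$

where the $\mathbf e$'s are unit vectors. The *deficit* of an integer table is the sum of the absolute values of its negative entries. Let $S_d$ be the finite set of integer tables that have the margins of $S$ and deficit at most $d$. Then $S_0=S$, and $S_1$ is the space $S'$ of [4].

For $x,y\in S$, let $d(x,y)$ be the least $d$ such that basic moves join $x$ to $y$ within $S_d$. Let $D(I,J,K)$ be the supremum of $d(x,y)$ over all margins and all $x,y\in S$. Define $D_+(I,J,K)$ in the same way, using only positive margins. Example 1 says that $D(2,J,K)\le1$, and the conjecture is that $D_+(I,J,K)\le1$.

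**2.2 The algorithm.** The sampler of [4] works with any allowance $d$. Starting from $x\in S$, repeatedly choose a basic move uniformly at random, and apply it if the result lies in $S_d$. Stop after the first step that ends at a table $x'\in S$, and accept $x'$ with probability $\min\{1,\pi(x')/\pi(x)\}$.

The inner walk is finite and symmetric, so it returns to $S$ almost surely. Reversing its paths shows that the proposal is symmetric. The sampler is therefore reversible with respect to $\pi$, and it is irreducible exactly when $d\ge d(x,y)$ for all $x,y\in S$.

**2.3 Errors in the margins.** It is easier to analyse walks that respect non-negativity and violate the margins. For a table $v$, let $\|v\|$ be the sum of the absolute values of its entries, and $e(v)$ the sum of the absolute values of all its line sums. A *unit walk* is a sequence of non-negative integer tables in which consecutive terms differ by at most $1$ in $\|\cdot\|$. The *width* of a pair $x,y\in S$ is

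$$w(x,y)=\min_{\text{unit walks from $x$ to $y$}}\ \ \max_{u\text{ on the walk}}\ e(u-x).$$

**Proposition 1.** *For all $x,y\in S$, we have $d(x,y)\le 3w(x,y)$ and $w(x,y)\le 3d(x,y)+12$.*

## 3 Irreducibility in $I\times J\times K$ tables

The three classifications play symmetric roles, so we arrange that $I\le J\le K$.

**3.1 An allowance for arbitrary margins.** Our extension of Example 1 is the following.

**Proposition 2.** *For $2\le I\le J\le K$,*

$$D(I,J,K)\ \le\ 3\,(IJ+1)\,(\lceil\log_2I\rceil+3).$$

With this allowance, the sampler of Section 2.2 is irreducible for every observed table. The proof splits $y-x$ into circuits within each column. Only $IJ+1$ of these need to be partly executed at any time, and repeated bisection deals with those that are.

**3.2 Sharpness.** Once there are three layers, little of this allowance can be saved.

**Proposition 3.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all $3\le I\le J\le K$,*

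$$D(I,J,K)\ \ge\ c_\varepsilon\, I^{1-\varepsilon}J .$$

In particular, $D(I,J,K)$ has order exactly $J$ for each fixed $I\ge3$, uniformly in $K$. In our examples, the occupied cells of $x$ and $y$ form a graph with no small bisection. A table half way between them must then violate many margins.

**3.3 Positive margins.** The examples of Section 3.2 have zero margins, so they leave the conjecture untouched. The next result refutes it.

**Proposition 4.** *There are absolute constants $c,C>0$ with the following property. For all $3\le I\le J\le K$ and every integer $\lambda\ge1$, there are non-negative integer tables $x,y$ with the same margins, all at least $\lambda$, such that*

$$d(x,y)\ \ge\ c\log J-C .$$

Thus the restriction to two layers in Example 1 cannot be exchanged for any lower bound on the margins, even if "one $-1$" is replaced by any fixed number of them. With many layers, positivity does not even change the exponent.

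**Proposition 5.** *For every $\varepsilon\in(0,1)$ there is $I_\varepsilon$ with the following property. For all $I_\varepsilon\le I\le J\le K$ and every integer $\lambda\ge1$, there are non-negative integer tables $x,y$ with the same margins, all at least $\lambda$, such that*

$$d(x,y)\ \ge\ (IJ)^{1-\varepsilon}.$$

By Propositions 2 and 5, both $D$ and $D_+$ equal $(IJ)^{1+o(1)}$ as $I\to\infty$, uniformly in $J$ and $K$. For $n\times n\times n$ tables with positive margins, the conjectured allowance of $1$ must be replaced by $n^{2+o(1)}$.

## 4 Discussion

Most work after [4] bounds the negative entries one cell at a time. Chen, Dinwoodie and Yoshida [6] give algebraic criteria for connectivity with positive margins or with entries of $-1$. Lee [14] treats $3\times3\times K$ tables, and Yoshida and Barnhill [21] treat $3\times4\times K$ tables, when any number of cells may equal $-1$. Almendra-Hernández, De Loera and Petrović [1] give negative results for related relaxations. Kahle, Rauh and Sullivant [12] study when positive margins make small moves sufficient with no relaxation.

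That a single $-1$ can fail in the presence of zero margins is already remarked in [4]. Remark 10 of [21] reports $3\times4\times6$ examples, also with zero margins, whose connecting paths use at least three such entries, and it asks how many are needed in general. Propositions 3–5 give lower bounds for that number, since it equals the deficit when no entry is below $-1$. Proposition 2 bounds only the total deficit, and individual entries on our paths may be smaller than $-1$.

Several of our tools come from elsewhere. By Proposition 1, the problem is one of rearranging vectors, and the Steinitz bound of Grinberg and Sevast'yanov [10] at once gives $D=O(JK)$. Removing the dependence on $K$ uses iterated rounding in the manner of Beck and Fiala [2] and Karmarkar and Karp [13], arranged so that the possible roundings form a connected set. Proposition 3 combines the triangle systems of Ruzsa and Szemerédi [18], the progression-free sets of Salem and Spencer [20], the expanders of Margulis [15], and the familiar relation between Latin trades and triangulated surfaces (see [5]). Proposition 4 uses staircase inequalities of Gale–Ryser type [19] and the three permutations of Newman and Nikolov [17], which were linked to bin packing in [9, 16]. The additional step here is to force every path between two tables to solve their discrepancy problem.

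Some questions remain. For $I=3$ and positive margins, our bounds leave a gap between $\log J$ and $J$. Our counterexamples are large, and we do not know the smallest table for which one $-1$ fails with positive margins. Finally, all the results concern irreducibility, and we have no bound on the length of the excursions or on the mixing time.

## Appendix

Constants implied by $O(\cdot)$, and positive constants denoted by $c$, are absolute.

### Proof of Proposition 1

For $i,j,k\ge2$, put $m^{ijk}=(\mathbf e_i-\mathbf e_1)\otimes(\mathbf e_j-\mathbf e_1)\otimes(\mathbf e_k-\mathbf e_1)$, and define

$$\rho(u)=x+\sum_{i,j,k\ge2}(u-x)_{ijk}\,m^{ijk}.$$

This table has the margins of $x$. A unit change in $u$ changes it by a basic move or not at all. The difference $v=\rho(u)-u$ vanishes when $i,j,k\ge2$, and $e(v)=e(u-x)$.

We claim that $\|v\|\le3e(v)$. Let $N_p$ be the sum of $|v|$ over the cells with exactly $p$ indices equal to $1$. Let $e_p$ be the contribution to $e(v)$ from lines with exactly $p$ fixed indices equal to $1$. Then $N_1=e_0$. The disjoint lines $(1,\cdot,k)$, $(\cdot,j,1)$ and $(i,1,\cdot)$, with $i,j,k\ge2$, give $N_2\le e_1+N_1$. The line $(1,1,\cdot)$ gives $N_3\le e_2+N_2$. The claim follows.

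Consequently $\rho(x)=x$, $\rho(y)=y$, and $\rho(u)$ has deficit at most $3e(u-x)$ whenever $u\ge0$. Applying $\rho$ to an optimal unit walk proves the first inequality.

For the second, take a path of basic moves in $S_d$ and replace all negative entries by zero. Each resulting table $u$ has $e(u-x)\le3d$, and consecutive tables differ by at most $8$ in norm. Join them by shortest unit walks. Every inserted table is within distance $4$ of one of the two tables it joins, which adds at most $12$ to the error. ∎

### Proof of Proposition 2

Write $y-x=\sum_{a\in\mathcal A}z^a$ without cancellation, where each *item* $z^a$ has a single non-zero entry, equal to $\pm1$. For $\mu\in[0,1]^{\mathcal A}$, the table $u(\mu)=x+\sum_a\mu_az^a$ is non-negative.

Within column $k$, regard a positive item in cell $(i,j,k)$ as an arc $i\to j$ and a negative item as an arc $j\to i$. In-degrees equal out-degrees, so the items split into simple directed circuits, each of length at most $2I$. Write each circuit as a list, and call these lists the *pieces of level* $0$. Obtain the pieces of level $\ell+1$ by cutting every piece of level $\ell$ into two consecutive parts whose lengths differ by at most one, leaving singletons intact. At level $h=\lceil\log_2I\rceil+1$, all pieces are singletons.

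Let $P_\ell$ be the polytope of those $\mu\in[0,1]^{\mathcal A}$ that are constant on each piece of level $\ell$ and satisfy $u(\mu)_{ij+}=x_{ij+}$ for all $i,j$. For a non-empty face $\Psi$ of $P_\ell$, let $B(\Psi)$ be the smallest face of the cube $[0,1]^{\mathcal A}$ containing it. Call a piece of level $\ell$ *free* in $\Psi$ unless its coordinates are identically $0$ or identically $1$ there.

At a relative interior point of $\Psi$, all free pieces have values strictly between $0$ and $1$. These values are subject to at most $IJ$ equations. Hence

$$\text{a vertex or edge of $P_\ell$ has at most $IJ+1$ free pieces.} \tag{A.1}$$

For each non-empty face $\Phi$ of $P_\ell$, define a subset of $\{0,1\}^{\mathcal A}$ by downward recursion:

$$G_h(\Phi)=\bigcup_\Psi\big(B(\Psi)\cap\{0,1\}^{\mathcal A}\big),\qquad G_\ell(\Phi)=\bigcup_\Psi G_{\ell+1}\big(B(\Psi)\cap P_{\ell+1}\big)\quad(\ell<h).$$

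Here $\Psi$ runs over the vertices and edges of $\Phi$. The recursion makes sense because $B(\Psi)\cap P_{\ell+1}$ is a face of $P_{\ell+1}$ containing $\Psi$. Directly from the definition, $G_\ell(\Phi)$ increases with $\Phi$.

Each $G_\ell(\Phi)$ is non-empty and connected in the graph of the cube. Indeed, this is true of every term of its union, trivially for $\ell=h$ and by induction otherwise. The term belonging to an edge contains the terms belonging to its two ends, and the graph of the polytope $\Phi$ is connected. The constant vectors $0$ and $1$ are vertices of $P_0$ and belong to $G_0(P_0)$. So $u(\cdot)$ maps a path in $G_0(P_0)$ to a unit walk from $x$ to $y$.

It remains to bound the error at $\mu\in G_0(P_0)$. By construction, there are vertices or edges $\Psi_\ell$ of $P_\ell$ with

$$\mu\in B(\Psi_h)\subseteq\dots\subseteq B(\Psi_0).$$

By (A.1), $\mu$ differs from any point of $\Psi_h$ in at most $IJ+1$ coordinates. The lines $(i,j,\cdot)$ therefore contribute at most $IJ+1$ to $e(u(\mu)-x)$.

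Also by (A.1), $\mu$ is non-constant on at most $IJ+1$ pieces of each level. Call two cyclically consecutive items of a circuit a *break* if $\mu$ differs on them. A break occurs either at the cut of a non-constant piece, or between the two ends of a non-constant list. So there are at most $(h+1)(IJ+1)$ breaks.

Each passage of a circuit through $i$ or $j$ contributes $\pm(\mu_a-\mu_b)$ to the error on the line $(i,\cdot,k)$ or $(\cdot,j,k)$, where $a,b$ are the two items involved. The total error on these lines is thus at most the number of breaks. Hence $w(x,y)\le(h+2)(IJ+1)$, and Proposition 1 completes the proof. ∎

### Proof of Proposition 3

For later use, we prove bounds that survive the addition of counts. For a set $\Pi$ of cells, put

$$w_\Pi(x,y)=\min_z\,w(x+z,y+z),$$

where $z$ runs over non-negative integer tables supported on $\Pi$. Clearly $w\ge w_\Pi$.

Given a set $Z$ of cells, call a line *occupied* if it meets $Z$. Let $\Gamma$ be the graph on $Z$ in which cells are adjacent when they share a line. We call $Z$ a *closed trade* if

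1. every occupied line contains exactly two cells of $Z$;
2. every cell whose three lines are occupied belongs to $Z$;
3. $\Gamma$ is bipartite.

The indicator tables $x,y$ of the two sides of $\Gamma$ then have the same margins. The three conditions are unaffected by adding empty layers, rows or columns.

**Lemma 1.** *For a closed trade, some $U\subseteq Z$ with $|U|=|Z|/2$ is joined to its complement by at most $2w_Z(x,y)$ edges of $\Gamma$.*

*Proof.* Choose $z$ and a unit walk attaining $w_Z(x,y)$. For $u$ on the walk, put $v=u-x-z$, which is non-negative outside $Z$. Split $e(v)=E_0+E_1$ between unoccupied and occupied lines. Each cell outside $Z$ lies on an unoccupied line, so $v$ has mass at most $E_0$ outside $Z$.

Put $t=-v$ on the support of $x$ and $t=v$ on the support of $y$. Across an edge of $\Gamma$, the difference in $t$ is, up to sign, the sum of $v$ over the two cells of $Z$ on that line. A cell outside $Z$ is on at most two occupied lines, so the absolute differences total at most $E_1+2E_0\le2e(v)$.

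Along the walk, the set $\{t\ge1\}$ passes from $\emptyset$ to $Z$, changing by at most one cell at each step. Take it at a moment when it has size $|Z|/2$. ∎

**Lemma 2.** *There is an absolute constant $\kappa$ with the following property. Let $q,m\ge1$ and $N=(2q-1)^q$. There is a closed trade on at most $\kappa N$ layers, $\kappa Nm^2$ rows and $\kappa Nm^2$ columns such that, in any array containing it,*

$$w_Z(x,y)\ge c\,7^{-q}N^2m^2 .$$

*Its columns fall into at most $\kappa N$ classes such that, for each row $j$, each class has at most one $k$ with $(\cdot,j,k)$ occupied. If $q=1$, three layers suffice.*

*Proof.* We first construct a system of triples with expanding symmetries, and then spread it over a surface.

*The triples.* Let $G=\mathbb Z_{2q-1}^{\,q}$, and let $H\subseteq G$ consist of the $q!$ rearrangements of $(0,1,\dots,q-1)$. Put $A_1=G$ and $A_2=A_3=G\times\mathbb Z_m^2$, and let

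$$T=\{(g,\ (g+h,p),\ (g+2h,p)) : g\in G,\ h\in H,\ p\in\mathbb Z_m^2\}\subseteq A_1\times A_2\times A_3 .$$

Any two coordinates determine a member of $T$. Moreover, a triple belongs to $T$ if each of its three pairs occurs in a member of $T$. To see this, note that such a triple gives $h+h'=2h''$ in $G$, with $h,h',h''\in H$. The equation holds over the integers, since all its entries lie in $[0,2q-2]$. The three vectors have equal Euclidean length, so they coincide.

*The symmetries.* We use seven symmetries, acting on each $A_i$ and preserving $T$. Three act on the $G$-components: translation by the first unit vector, exchange of the first two coordinates (the identity if $q=1$), and the cyclic shift of coordinates. The other four send $p=(a,b)$ to $(a+1,b)$, $(a,b+1)$, $(a,a+b)$ and $(-b,a)$. Margulis's theorem [15] states that these four maps $s$ satisfy

$$\sum_s|sW\setminus W|\ge c\,|W|\,(1-|W|/m^2)\qquad\text{for all $m$ and all }W\subseteq\mathbb Z_m^2 .$$

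Now let $W\subseteq T$, and let $b$ be the maximum of $|sW\triangle W|$ over the seven symmetries. The first three generate the group of translations and coordinate permutations. This group is transitive on the pairs $(g,h)$, and its elements are words of length $O(q^3)$ in the generators.

Take a uniform random member of $T$. Resampling $(g,h)$, which can be done by applying a random group element, changes membership of $W$ with probability $O(q^3b/|T|)$. Resampling $p$ does so with probability $O(b/|T|)$, by Margulis's theorem applied for each $(g,h)$. Doing both gives an independent member of $T$, so

$$|W|\,(1-|W|/|T|)=O(q^3b). \tag{A.2}$$

*The trade.* Fix a triangulated, connected, closed orientable surface $\Sigma$ of genus $7$ whose vertices are properly $3$-coloured; a barycentric subdivision will do. Its fundamental group maps onto the free group of rank $7$. Through the seven symmetries, it therefore acts on $A_1,A_2,A_3$ and $T$. These actions define triangulated covering spaces $\Sigma_1,\Sigma_2,\Sigma_3,\Sigma_T$ of $\Sigma$, with maps $\Sigma_T\to\Sigma_i$. Over any closed triangle of $\Sigma$, the coverings are simultaneously trivial and these maps are the coordinate projections of $T$.

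Take the vertices of $\Sigma_1$ as layers, the triangles of $\Sigma_2$ as rows, and the edges of $\Sigma_3$ as columns. A *flag* is a mutually incident vertex, edge and triangle. Each flag of $\Sigma_T$ projects to a cell, and distinct flags give distinct cells. Let $Z$ be the set of these cells.

An occupied line specifies two incident faces of $\Sigma$ and two coordinates of a member of $T$. It thus specifies two incident faces of $\Sigma_T$, which lie in exactly two flags. This gives condition 1. If the three lines through a cell are occupied, its three faces in $\Sigma$ form a flag, and the property of triples proved above gives condition 2. Orientation of flags gives condition 3.

*The width.* The graph $\Gamma$ covers the fixed connected graph $\Gamma_0$ of flags of $\Sigma$, with fibre $T$. Since $\Gamma_0$ is the $1$-skeleton of a cell decomposition of $\Sigma$, each of the seven symmetries arises by transport round a fixed closed walk in $\Gamma_0$ from a base flag.

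Let $U$ be as in Lemma 1, with $\beta$ boundary edges, and let $W\subseteq T$ be its part over the base flag. Transport along an edge of $\Gamma_0$ matches the parts of $U$ over its two ends, with at most $\beta$ exceptions. Hence $|W|=|T|/2+O(\beta)$ and $b=O(\beta)$. Either $\beta\ge c|T|$, or $|W|$ lies between $|T|/4$ and $3|T|/4$ and (A.2) applies. In both cases $\beta\ge c|T|/q^3$. Finally, $|T|=Nq!\,m^2$ and $q!\ge(q/3)^q\ge6^{-q}N$, which gives the bound on $w_Z$.

*The remaining assertions.* Forgetting $p$ defines a map $\Sigma_3\to\Sigma_1$, and we classify columns by their images. Over a given triangle, the columns that share an occupied line with a given row all have that row's value of $p$. They therefore belong to different classes.

If $q=1$, then $\Sigma_1=\Sigma$ and $\Sigma_2=\Sigma_3=\Sigma_T$. Replace each layer by its colour. An edge or triangle has at most one vertex of each colour, so conditions 1–3 persist and $\Gamma$ is unchanged. ∎

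We can now prove Proposition 3. Skilling's example, (3.2) in [4], padded with zeros, admits no basic move within $S$ although $|S|>1$. So $D\ge1$, and Proposition 1 gives $D\ge w(x,y)/15$ for every pair.

If $J<\kappa$, the bound $D\ge1$ suffices. If $I<\kappa\le J$, use Lemma 2 with $q=1$ and the largest $m$ that fits, obtaining $D\ge cJ$.

If $I\ge\kappa$, choose $q$ maximal with $\kappa N\le I$, and then $m$ maximal with $\kappa Nm^2\le J$. Increasing $q$ by one multiplies $N$ by $O(q)$, so $N\ge cI/q$. Also $Nm^2\ge cJ$. Hence $D\ge c\,IJ\,7^{-q}/q$. Since $q^q\le I$, we have $q=o(\log I)$, and the result follows. ∎

### Proof of Proposition 4

We shall use the following observation here and in the next proof. Suppose that $f_{ijk}=a_{ij}+b_{ik}+c_{jk}$ takes non-negative integer values, and that all the $a$'s, $b$'s and $c$'s have absolute value at most $M$. If $x$ is supported on $\{f=0\}$ and $u\ge0$, then

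$$\sum_{f_{ijk}>0}u_{ijk}\ \le\ \sum f_{ijk}(u-x)_{ijk}\ \le\ M\,e(u-x). \tag{A.3}$$

The first lemma shows that positivity need only be arranged in one direction.

**Lemma 3.** *Let $x,y$ be non-negative integer $I_0\times J_0\times K_0$ tables with the same margins, and let $\Pi$ meet every line $(\cdot,j,k)$. Suppose that $I\ge I_0$, $J\ge J_0+I_0$ and $K\ge K_0+I_0$. For every integer $\lambda\ge1$, there is a pair of $I\times J\times K$ tables with the same margins, all at least $\lambda$, and with width at least $w_\Pi(x,y)/3$.*

*Proof.* Add an empty row $j_i$ and an empty column $k_i$ for each layer $i$. Let $\Pi'$ consist of $\Pi$ and all cells $(i,j_i,k)$ and $(i,j,k_i)$, with $j,k$ old or new. Then $\Pi'$ meets every line.

Put $a_{i,j_p}=b_{i,k_p}=1$ for $i\ne p$, put $c_{j_p,k_r}=-1$ for $p\ne r$, and let all other coefficients vanish. The resulting $f$ is non-negative, and its zeros are exactly the old cells and the cells of $\Pi'$.

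Let $z\ge0$ be supported on $\Pi'$, let $u\ge0$, and write $v=u-x-z$ and $E=e(v)$. By (A.3), $v$ has mass at most $E$ on $\{f>0\}$, where it is non-negative. Restricting $v$ to the old array leaves the sums on old lines $(\cdot,j,k)$ unchanged. From the sum on an old line $(i,j,\cdot)$, it removes

$$\sum_pv_{i,j,k_p}=v_{+,j,k_i}-\sum_{i'\ne i}v_{i',j,k_i}+\sum_{p\ne i}v_{i,j,k_p},$$

and similarly for $(i,\cdot,k)$. When we add up the resulting bounds, each line sum of $v$ is used at most once and each cell with $f>0$ at most twice. So the restriction has error at most $3E$. Restriction preserves unit walks, and hence $w_{\Pi'}(x,y)\ge w_\Pi(x,y)/3$.

To reach the required dimensions, map the $I$ layers, $J$ rows and $K$ columns onto those of this array. Place $x$ and $y$ on fixed representatives, and add $\lambda$ to every cell that maps into $\Pi'$. All margins are now at least $\lambda$. Summing entries with the same image preserves unit walks and does not increase $e$, so the new pair has width at least $w_{\Pi'}(x,y)$. ∎

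The next lemma is the result of Newman and Nikolov [17], with odd integers in place of signs; see also [16]. We include their induction to cover this form.

**Lemma 4.** *A set of size $n=3^h$ has three orderings $\sigma_1,\sigma_2,\sigma_3$ with the following property. If its elements are assigned odd integers with total $1$, then some prefix of some ordering has sum at least $h/3$.*

*Proof.* Divide the set into three equal blocks. The three orderings list the blocks in their three cyclic arrangements, and $\sigma_r$ uses the recursively defined $\sigma_r$ inside each block.

We show that, for any total $\Delta$, there are three possibly empty prefixes, one from each ordering, whose sums add to at least $h+\min(\Delta,2\Delta)$. This is clear for $h=0$. Otherwise let $a,b,c$ be the odd block totals in cyclic order, starting wherever we choose. By induction, prefixes ending in the block with total $b$ achieve

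$$h-1+\min(b,2b)+2a+c .$$

If $\Delta>0$, we need $a+\min(0,b)\ge1$. When at least two totals are positive, call two of them $a,b$. Otherwise call the positive one $a$, so that $a+b=\Delta-c\ge2$.

If $\Delta<0$, we need $-c+\min(0,-b)\ge1$. When at least two totals are negative, call two of them $b,c$. Otherwise call the negative one $c$, so that $-b-c=a-\Delta\ge2$. ∎

We now construct a pair with three layers, for $n=3^h$.

*Step 1: three orders on the rows.* There are $R=14n$ rows, in groups $U_i,V_i$ ($i\in\mathbb Z_7$). The rows of a group $W$ are $W(1),\dots,W(n)$. Put $g_j=1$ on the $U$-groups and $g_j=-1$ on the $V$-groups. Each group receives three labels with sum zero:

| $i$ | $U_i$ | $V_i$ |
|---|---|---|
| 0 | $(12,-12,0)$ | $(12,-16,4)$ |
| 1 | $(7,-10,3)$ | $(7,-12,5)$ |
| 2 | $(3,-4,1)$ | $(3,-10,7)$ |
| 3 | $(4,-6,2)$ | $(4,-4,0)$ |
| 4 | $(3,-7,4)$ | $(3,-6,3)$ |
| 5 | $(6,-11,5)$ | $(6,-7,1)$ |
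| 6 | $(9,-16,7)$ | $(9,-11,2)$ |

For $r=1,2,3$, order $r$ lists the rows by increasing $r$th label. Rows with the same label form a *segment*. The segments are $U_i\cup V_i$ in order 1, $U_i\cup V_{i+1}$ in order 2, and $U_i\cup V_{i+3}$ in order 3. The one exception is that $U_2,V_2,U_4,V_4$ form a single *large* segment of order 1.

Apart from the large segment and the three containing $U_0$, there are sixteen segments. They are the arcs of the following four directed paths:

$$\begin{gathered}U_1\to V_2\to U_6\to V_6\to U_5\to V_1\to U_1,\qquad U_1\to V_4\to U_3\to V_6,\\ U_3\to V_3\to U_2\to V_5\to U_5,\qquad V_5\to U_4\to V_0\to U_6 .\end{gathered} \tag{A.4}$$

This digraph is strongly connected on the thirteen groups other than $U_0$. Inside the segments, order the rows as follows.

* For an arc $U\to V$, use $V(1),U(1),V(2),U(2),\dots$.
* For an arc $V\to U$, use $V(n),U(n),V(n-1),U(n-1),\dots$.
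* For the segment $U_0\cup V$ of order $r$, alternate $V(1),V(2),\dots$ with the rows of $U_0$ taken in the ordering $\sigma_r$ of Lemma 4, beginning with $V(1)$.
* For the large segment, list $V_2(1),\dots,V_2(n),V_4(1),\dots,V_4(n)$, and insert $U_2(m),U_4(m)$ after the $2m$th term, for $m=1,\dots,n$.

The sum of $g$ over the first $m$ rows of order $r$ is then $-\gamma_{rm}$, where $\gamma_{rm}\in\{0,1,2\}$ and $\gamma_{r0}=\gamma_{rR}=0$.

*Step 2: the tables.* Read $r$ modulo $3$. The columns form three families $C_r=\{(r,m):1\le m<R\}$. In column $(r,m)$, the table $x$ has a $2$ in layer $r$ for each of the first $m$ rows of order $r$, and a $2$ in layer $r+1$ for each remaining row. Its other entries vanish. Its support $\Pi$ meets every line $(\cdot,j,k)$.

To obtain $y$, modify each column $(r,m)$. Move $\gamma_{rm}$ units from layer $r$ to layer $r+1$ in the $m$th row of order $r$, and the same number in the opposite direction in the next row. This preserves the margins $x_{i+k}$ and $x_{+jk}$. Over $C_r$, row $j$ gains $g_j$ in layer $r$ and loses $g_j$ in layer $r+1$. These changes cancel on summing over $r$, so $x$ and $y$ have the same margins.

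Let $E=w_\Pi(x,y)$, and choose $z$ and a unit walk attaining it. For $u$ on the walk, put $v=u-x-z$. Then $e(v)\le E$, and $v\ge0$ outside $\Pi$. Define

$$t^r_j=\sum_{k\in C_r}v_{rjk}.$$

Consider the first $m$ rows of order $r$ and a column $k=(r,m')$. If $m'\le m$, the sum of $v_{rjk}$ over these rows is at most $v_{r+k}$. If $m'>m$, each of these $v_{rjk}$ is at most $v_{+jk}$. So every prefix sum of $t^r$ in order $r$ is at most $E$. Next,

$$t^r_j-t^{r-1}_j=v_{rj+}-\sum_{k\in C_{r-1}}v_{+jk}+\sum_{k\in C_{r-1}}v_{r+1,j,k}-\sum_{k\in C_{r+1}}v_{rjk}.$$

The entries in the last two sums lie on lines $(i,\cdot,k)$ that miss $\Pi$, and $v$ is non-negative throughout those lines. Summing over $j$ therefore gives $\sum_j|t^r_j-t^{r-1}_j|\le E$.

Write $t=t^1$. Along the walk, $t$ moves from $0$ to $g$, changing by at most one unit in one coordinate at each step. At all times,

$$\Big|\sum_jt_j\Big|\le E,\quad\text{and every prefix sum of $t$ in each order is at most }2E. \tag{A.5}$$

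*Step 3: the segments can be treated separately.* For $-16\le\theta\le15$, let $s_r(\theta)$ be the sum of $t$ over rows whose $r$th label is at most the integer $\theta$. Each of these $96$ numbers is at most $2E$. The three labels of a row add to zero, so every row is counted $48$ times, and the numbers add to at least $-48E$. Each is therefore at least $-238E$. With (A.5), this shows that

$$\text{every segment has total $O(E)$, and its initial parts have sums at most $O(E)$.} \tag{A.6}$$

*Step 4: a linear upper bound.* For $W\ne U_0$ and $0\le m\le n$, let $F_W(m)$ be the sum of $g_jt_j$ over $W(1),\dots,W(m)$. Every arc $W\to W'$ in (A.4) gives

$$F_W(m)\le F_{W'}(m)+O(E).$$

For an arc $U\to V$, this is (A.6) for the first $2m$ rows of the segment. For an arc $V\to U$, take the first $2(n-m)$ rows and subtract the segment total. By strong connectivity, all thirteen functions are within $O(E)$ of $F=F_{V_0}$.

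Applying (A.6) to the large segment now gives

$$2F(m)\le O(E)+\begin{cases}F(2m),&2m\le n,\\ F(n)+F(2m-n),&2m>n.\end{cases}$$

Let $\eta=\max_m\{F(m)-mF(n)/n\}$. At a maximizing $m$, the last inequality yields $2\eta\le\eta+O(E)$. Hence $F(m)\le mF(n)/n+O(E)$ for all $m$.

*Step 5: the middle of the walk.* Let $\tau$ be the sum of $t$ over $U_0$. Apply (A.6) to the three segments containing $U_0$. We find that $\tau=F(n)+O(E)$, and that the first $m$ rows of $U_0$ in any ordering $\sigma_r$ have $t$-sum at most $m\tau/n+O(E)$.

At some moment $\tau=(n+1)/2$. The odd integers $2t_j-1$, for $j\in U_0$, then have total $1$, and all their prefix sums are at most $1+O(E)$. Lemma 4 gives $E\ge c(h-3)$.

Finally, for $J\ge42$, choose $h$ maximal with $42\cdot3^h\le J$. Lemma 3 applies with $I_0=3$, $J_0=14n$ and $K_0=42n-3$, and Proposition 1 gives the required bound. Smaller $J$ are covered by the constant $C$. ∎

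### Proof of Proposition 5

Fix an integer $r\ge1/\varepsilon$, and let $I$ be large. In Lemma 2, choose $q$ maximal with $(2r+1)\kappa N\le I/2$, and then $m$ maximal with $\kappa Nm^2\le J/2$. As in the proof of Proposition 3, the resulting closed trade satisfies

$$w_Z(x,y)\ge I^{1-o(1)}J,$$

uniformly in $J$. We add layers so as to meet the unoccupied lines $(\cdot,j,k)$.

Let $L=\lceil J^{1/r}\rceil$, and give the columns distinct codes $\xi(k)\in\{1,\dots,L\}^r$. For a row $j$ and a column class $Q$, let $\xi(j,Q)$ be the code of the column $k\in Q$ for which $(\cdot,j,k)$ is occupied, or the zero vector if there is none.

Add an empty layer $\ell=(Q,s,\delta)$ for each class $Q$, each $s\le r$ and each $\delta=\pm1$. There are now at most $I/2$ layers. Put $\varphi=0$ on the old layers, and on the new ones put

$$\varphi_{\ell jk}=2\delta\,\xi_s(j,Q)+\begin{cases}1-2\delta\,\xi_s(k),&k\in Q,\\ 2L+1,&k\notin Q.\end{cases}$$

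Let $f_{ijk}=\varphi_{ijk}-\min_{i'}\varphi_{i'jk}$, where the minimum is over all layers. Then (A.3) applies to $f$ with $M=2L+1$.

If $(\cdot,j,k)$ is occupied, then $\varphi\ge1$ on its new cells. So $f$ vanishes on its old cells and is positive on its new ones. If it is unoccupied, then $\xi(j,Q)\ne\xi(k)$ for the class $Q$ of $k$, and $\varphi\le-1$ on some new cell. So $f$ is positive on its old cells and vanishes on a new one. Let $\Pi$ consist of $Z$ and the zeros of $f$ in the new layers. Then $\Pi$ meets every line $(\cdot,j,k)$, and $f=0$ on $\Pi$.

Take $z\ge0$ supported on $\Pi$, take $u\ge0$, and restrict $v=u-x-z$ to the old layers. Line sums within those layers do not change. On an occupied line $(\cdot,j,k)$, the part removed lies in $\{f>0\}$. On an unoccupied one, the part retained lies in $\{f>0\}$. By (A.3), the restriction has error at most $(2L+2)\,e(v)$. Therefore

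$$w_\Pi(x,y)\ \ge\ \frac{w_Z(x,y)}{2L+2}\ \ge\ I^{1-o(1)}J^{1-\varepsilon}.$$

The array has at most $I/2$ layers, $J/2$ rows and $J/2$ columns, so Lemma 3 applies. For large $I$, it gives a pair with all margins at least $\lambda$ and width at least $3(IJ)^{1-\varepsilon}+12$. Proposition 1 completes the proof. ∎
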